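# The number of populations that identify a shared Gaussian graph under unknown mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for the joint estimation of precision matrices assume that the shared graph is a graph on the recorded variables. We remove this assumption. Several Gaussian populations with a common support are observed only through one unknown injective map, which may be nonlinear and may mix all $p$ coordinates. We ask how many populations with generic edge strengths identify the model. Four suffice for a disjoint union of cliques. For every other graph $G$, an explicit rank condition gives the answer to within one, and the answer lies between $\omega(G)$ and $2\lceil\omega(G)\rceil+3$, where $\omega(G)$ measures how poorly the neighborhoods of $G$ expand. The number need not grow with either the dimension or the degree. Five populations suffice for all forests, and seven for almost all graphs. A random graph of edge density $q$ needs $2/(1-q)$ populations, up to an additive three. For sparse random graphs, and for all graphs of girth at least five and minimum degree at least four, the answer is exactly three.

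**Keywords:** Precision matrices; Shared support; Schur–Hadamard product; Generic identifiability; Nonlinear mixing; Determinantal representations.

## 1 Introduction

The zeros of a Gaussian precision matrix describe conditional independence, and the graphical lasso recovers them under suitable conditions (Friedman et al., 2008; Ravikumar et al., 2011). With several populations, one can exploit a sparsity pattern that they have in common (Guo et al., 2011; Danaher et al., 2014). Bhowal et al. (2026) write the precision matrices as Schur–Hadamard products $\Omega_l=\Theta\odot\Gamma_l$, so that $\Theta$ carries the graph and $\Gamma_l$ carries the strengths in population $l$. Their theory requires the differences between populations to vanish asymptotically, and they leave non-Gaussian observations for future work.

All of these methods take the coordinates as given. Yet an electrode or a probe often responds nonlinearly to several of the quantities that actually interact. Nonparanormal models allow a separate distortion of each coordinate (Liu et al., 2009), but no mixing. Under unknown mixing, two populations can always be explained by the empty graph, because two positive definite matrices can be diagonalized together. Any evidence for the graph must come from the way its edge strengths differ across further populations.

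This question has been studied in representation learning.

- The closest result is that of Zhang et al. (2024), extended by Ng et al. (2026). It identifies a latent Markov network with $p$ vertices and edge set $E$ as the sparsest explanation of $2p+|E|+1$ sufficiently different distributions.
- For Gaussian latent variables under nonlinear mixing, Buchholz et al. (2023) use an intervention on each of the $p$ variables.
- For linear mixing, Lee et al. (2026) use $O(\log p)$ interventional environments, and Xu et al. (2026) treat dependent sources that are rescaled across domains. The linear case with an empty graph is classical source separation (Pham and Cardoso, 2001).

These results also recover the latent variables, and the first allows non-Gaussian ones. We show that, for Gaussian latent variables, the graph and its edge strengths usually require far fewer populations, and we find the required number graph by graph. For a typical graph, the count drops from order $p^2$ in Zhang et al. (2024) to at most seven. For a typical sparse graph it drops to three. In both cases the matrices $\Gamma_l$ are identified exactly, up to a relabeling of the vertices.

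The proof has two parts. We first reduce identifiability under nonlinear mixing to a linear rank condition. Passing from tangent spaces to generic uniqueness is an idea from rigidity theory (Connelly, 2005; Gortler et al., 2010) and tensor decomposition (Chiantini and Ottaviani, 2012). Massarenti and Mella (2024) obtain a similar gap of one in the latter setting. We then verify the rank condition at matrices $\Theta\odot\Gamma_l$ in which each $\Gamma_l$ has rank one and is built from polynomials. This choice splits the condition into one matching problem per vertex.

Section 2 sets up the model. Section 3 states the results, and Section 4 applies them to particular graphs. The longer proofs are in the Supplementary Material.

## 2 Shared support under unknown mixing

### 2.1 Problem setup

Let $G=(V,E)$ be a graph on $V=\{1,\dots,p\}$. Write $N[i]$ for the set consisting of $i$ and its neighbors, and $N[S]=\bigcup_{i\in S}N[i]$. Let $\mathcal S$ be the space of real symmetric $p\times p$ matrices. Let $\mathcal S_G\subseteq\mathcal S$ consist of those that vanish on every pair of distinct nonadjacent vertices. For $L\ge2$, population $l$ has observations distributed as

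$$
y_l=f(x_l),\qquad x_l\sim \mathcal N(0,\Omega_l^{-1}),\qquad \Omega_l\in\mathcal S_G,\quad \Omega_l\succ0,\qquad l=1,\dots,L. \tag{1}
$$

Here $f:\mathbb R^p\to\mathbb R^{p'}$ is an unknown injective Borel map, common to all populations. The dimension $p$ is known. Two positive definite tuples $\Omega=(\Omega_l)$ and $\Omega'=(\Omega'_l)$ are *observationally equivalent* if they give the same $L$ distributions for some such maps $f$ and $f'$.

**Assumption 1.** (Heterogeneous edge strengths) The true tuple $\Omega$ is *generic on $G$*: its $L(p+|E|)$ free entries are algebraically independent over $\mathbb Q$.

This holds with probability one under any distribution with a density on the positive definite tuples in $\mathcal S_G^L$, however concentrated. Competing tuples need not be generic.

Some ambiguity is unavoidable. Say that $j$ *dominates* $i$ if $i\ne j$ and $N[i]\subseteq N[j]$, and put

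$$
\mathcal A_G=\{M\in\mathbb R^{p\times p}: M_{ij}=0\text{ unless }N[i]\subseteq N[j]\}.
$$

This is an algebra, and its group $\mathcal A_G^\times$ of invertible elements preserves $\mathcal S_G$ under $T\mapsto M^TTM$ (Draisma et al., 2013). Such a change of coordinates can be absorbed into $f$. The number of free parameters is therefore

$$
\nu_L(G)=L(p+|E|)-\dim\mathcal A_G .
$$

**Definition 2.1.** We say that *$L$ populations identify $G$* if the following holds for every $\Omega$ generic on $G$. Whenever $\Omega'\in\mathcal S_{G'}^L$ is observationally equivalent to $\Omega$ and $\nu_L(G')\le\nu_L(G)$, the coordinates of $\Omega'$ can be relabeled so that

$$
\Omega'_l=M^T\Omega_lM\quad\text{for all }l,\text{ with one }M\in\mathcal A_G^\times. \tag{2}
$$

Let $L(G)$ be the least integer $L_0\ge2$ such that $L$ populations identify $G$ for all $L\ge L_0$.

**Remark 1.** Some restriction on $G'$ is needed, since the complete graph always fits. If $G$ has no dominated vertex, the definition covers every $G'$ with at most $|E|$ edges, and $M$ is diagonal. Then $G$ is the unique sparsest explanation up to isomorphism. The matrix $\Theta=L^{-1}\sum_l\Omega_l$ is identified up to a rescaling of the variables, and the ratios $\Gamma_{l,ij}=\Omega_{l,ij}/\Theta_{ij}$ are unaffected by that rescaling.

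### 2.2 Invariance of the determinant

For $c\in\mathbb R^L$, put $\Omega(c)=\sum_lc_l\Omega_l$ and $F_\Omega(c)=\det\Omega(c)$.

**Lemma 2.2.** *If $\Omega$ and $\Omega'$ are observationally equivalent, then $F_{\Omega'}$ is a positive multiple of $F_\Omega$.*

*Proof.* For $c$ in the open probability simplex, the Hellinger transform of distributions $P_1,\dots,P_L$ is $H(c)=\int\prod_l(dP_l/d\mu)^{c_l}\,d\mu$, where $\mu$ is any dominating measure (Le Cam, 1986). An injective Borel map has a Borel image and a Borel inverse on that image, so it leaves $H$ unchanged. In model (1), a Gaussian integral gives

$$
H_\Omega(c)^2=\frac{\prod_l(\det\Omega_l)^{c_l}}{F_\Omega(c)}. \tag{3}
$$

Thus $F_{\Omega'}/F_\Omega$ is the exponential of a linear function on the simplex. A rational function of $t$ can equal $e^{at+b}$ on an interval only if $a=0$. The ratio is therefore constant on the simplex, and hence everywhere by homogeneity. ∎

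## 3 Identifiability

### 3.1 Notations

For a square matrix $X$ and $T\in\mathcal S$, write $X\cdot T=X^TT+TX$. The expressions $X\cdot\Omega$ and $M^T\Omega M$ are taken population by population. A *form* is a homogeneous polynomial, and $E_{ij}$ is a matrix unit. For a nonzero form $F$, let $\tau(F)$ be the transcendence degree over $\mathbb Q$ of the ratios of its coefficients.

### 3.2 Rank conditions

Consider two conditions on a tuple $\Omega\in\mathcal S_G^L$.

- **(R1)** If $X\cdot\Omega_l\in\mathcal S_G$ for all $l$, then $X\in\mathcal A_G$.
- **(R2)** Let $T\in\mathcal S$. If for every $w\in\mathbb R^L$ there is an $X$ with $X\cdot\Omega_l-w_lT\in\mathcal S_G$ for all $l$, then $T\in\mathcal S_G$.

Together they say that the linear system

$$
(X^{(m)}\cdot\Omega_l)_{jk}=\delta_{lm}T_{jk},\qquad k\notin N[j],\quad 1\le l,m\le L, \tag{4}
$$

has only the zero solution, with each $X^{(m)}$ taken modulo $\mathcal A_G$ and $T$ modulo $\mathcal S_G$. This is a full rank condition on a matrix whose entries are integer linear functions of $\Omega$. If it holds at one tuple, positive definite or not, then it holds at every generic tuple. In that case we call $G$ *$L$-rigid*.

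Condition (R1) alone is also a rank condition. Let $\rho(G)$ be the least $L\ge2$ for which it holds generically. Then

$$
G\text{ is }L\text{-rigid for all }L\ge\rho(G)+1. \tag{5}
$$

Indeed, take $w=(0,\dots,0,1)$ in (R2). The first $L-1$ populations force $X\in\mathcal A_G$, and the last then gives $T\in\mathcal S_G$.

The following theorem turns these linear conditions into global uniqueness.

**Theorem 3.1.** *Let $L\ge3$, and suppose that each connected component of $G$ is $L$-rigid. If $L=3$, suppose also that $G$ has no dominated vertex. Let $\Omega$ be generic on $G$. Let $\Omega'\in\mathcal S_{G'}^L$ be positive definite, with $F_{\Omega'}$ proportional to $F_\Omega$ and $\nu_L(G')\le\nu_L(G)$. Then:*

1. *$\tau(F_\Omega)=\nu_L(G)=\nu_L(G')$;*
2. *$G'$ is isomorphic to a subgraph of $G$;*
3. *(2) holds after a relabeling.*

*In particular, $L$ populations identify $G$.*

**Remark 2.** The theorem recovers $G$ even when it has dominated vertices. Among the graphs that fit and minimize $\nu_L$, it is the one with the most edges. Moreover, if two graphs both satisfy the hypotheses and carry observationally equivalent generic tuples, they are isomorphic. To see this, apply the theorem first with the graph of larger $\nu_L$ as $G$, and then in the other direction.

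### 3.3 Main result

Define the *crowding number* of $G$ by

$$
\omega(G)=\max_{j\in V}\ \max_S\ \frac{|S|}{|N[S]\setminus N[j]|},
$$

where $S$ ranges over the nonempty sets of neighbors of $j$ that contain no vertex dominated by $j$. There are no such sets exactly when $G$ is a disjoint union of cliques, and we then put $\omega(G)=0$. The crowding number is large only if many neighbors of some vertex $j$ reach few vertices outside $N[j]$.

**Theorem 3.2.** *If $G$ is a disjoint union of cliques, then $L(G)\le4$. For every other graph,*

$$
\rho(G)\le L(G)\le\rho(G)+1,
$$

*and*

$$
\max\left\{\omega(G),\ \frac{p^2-\dim\mathcal A_G}{\binom p2-|E|}\right\}\ \le\ \rho(G)\ \le\ L(G)\ \le\ 2\lceil\omega(G)\rceil+3. \tag{6}
$$

*For $2\le L<\rho(G)$, identification fails even if $G$ is known and $f$ is linear.*

So allowing an unknown graph and an arbitrary injective map costs at most one population more than allowing only an unknown linear map. For locally tree-like graphs we obtain the exact value.

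**Theorem 3.3.** *Let $G$ have at least one edge. Suppose that for each vertex $i$, every neighbor of $i$ belongs to a set of four neighbors of $i$, any two of which are nonadjacent and have no common neighbor except $i$. Then $G$ has no dominated vertex, its components are $3$-rigid, and $L(G)=3$.*

*This applies in particular to every graph of girth at least five and minimum degree at least four.*

**Remark 3.** With three populations the determinant alone is far from determining $\Omega$. A smooth plane curve $F_\Omega=0$ has $2^{(p-1)(p-2)/2}$ definite symmetric determinantal representations up to congruence (Helton and Vinnikov, 2007; Plaumann et al., 2012). Under Theorem 3.3, only one of them can be made as sparse as $G$. We do not use this count in the proofs.

### 3.4 Consistent selection

Suppose that we have $n$ observations from each population. Draw $n$ uniform labels, and attach to each an unused observation from that population. This gives an i.i.d. labeled sample, with class probabilities $\eta_l(y)$, and

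$$
H_\Omega(c)=L\,\mathbb E\prod_l\eta_l(y)^{c_l}.
$$

Estimate $\eta$ on half of this sample by a universally $L^1$-consistent rule with values in $[0,1]^L$ (Stone, 1977). Average over the other half to obtain $\hat H$. Let $\mathcal C=\{c:\sum_lc_l=1,\ c_l\ge1/(2L)\}$. Define $\hat G_\epsilon$ as a graph with the fewest edges among those supporting a positive definite tuple $\Omega'$ with $\sup_{\mathcal C}|H_{\Omega'}-\hat H|\le\epsilon$. If there is none, take the complete graph.

**Theorem 3.4.** *Let $G$ and $\Omega$ be as in Theorem 3.1, and suppose that $G$ has no dominated vertex. There is an $\epsilon_0>0$, depending only on $\Omega$, such that for every $\epsilon\in(0,\epsilon_0)$ and every injective Borel map $f$,*

$$
\mathbb P(\hat G_\epsilon\text{ is isomorphic to }G)\to1\qquad(n\to\infty).
$$

## 4 Applications

### 4.1 Chain, star and lattice graphs

If nonadjacent vertices have at most $t$ common neighbors, then $\omega(G)\le t$. Indeed, each $i\in S$ has a neighbor outside $N[j]$, and each such neighbor is adjacent to at most $t$ members of $S$. Hence $L(G)\le5$ for every graph without four-cycles. This includes chains and stars of any size, the two topologies simulated by Bhowal et al. (2026).

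For the periodic lattice $(\mathbb Z/m\mathbb Z)^D$ with $m\ge5$, match each neighbor $j\pm e_a$ of $j$ to $j\pm2e_a$. This gives $\omega(G)\le1$, so $L(G)\le5$ in every dimension $D$.

### 4.2 Random graphs

**Corollary 4.1.** *Let $G$ contain each edge independently with probability $q$. With probability tending to one as $p\to\infty$, the graph has no dominated vertex and the stated conclusion holds in each of the following cases.*

1. *If $q\in(0,1)$ is fixed, then $\dfrac2{1-q}\le L(G)\le2\Big\lfloor\dfrac1{1-q}\Big\rfloor+3$.*
2. *If $pq/\log p\to\infty$ and $pq^2\to0$, then $L(G)=3$.*

*Proof.* For part 1, fix an integer $s$. By Hoeffding's inequality and a union bound, all degrees are $qp+o(p)$. Likewise, uniformly over $j$ and nonempty $S\not\ni j$ with $|S|\le s$,

$$
|N[S]\setminus N[j]|=(1-q)\{1-(1-q)^{|S|}\}p+o(p).
$$

In particular, no vertex is dominated. Sets of size less than $s$ contribute $o(1)$ to $\omega(G)$. Larger sets of neighbors have at most $qp+o(p)$ elements and contain a set of size $s$. Taking $s$ large gives $\omega(G)\le q/(1-q)+o_P(1)$. Thus $\lceil\omega(G)\rceil\le\lfloor1/(1-q)\rfloor$ with probability tending to one. The second lower bound in (6) converges to $2/(1-q)$, and $L(G)$ is an integer.

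For part 2, all degrees lie in $[pq/2,2pq]$ with probability tending to one. Let $B_{ij}$ be the ball of radius two about $j$ in $G-i$. On this event $|B_{ij}|=o(p)$. The edges at $i$ are independent of $G-i$. So, given $G-i$ with $|B_{ij}|\le p/100$, the chance that $B_{ij}$ contains more than $pq/10$ neighbors of $i$ is at most $2^{-pq/10}$. A union bound excludes this for all $i\ne j$.

Starting from any neighbor of $i$, we can now choose three more, each outside the balls of those already chosen. Theorem 3.3 applies. ∎

The choice $q=1/2$ shows that seven populations identify almost every graph.

### 4.3 A graph attaining the upper bound

Let $p\ge4$ be even, and let $G$ be the complete graph $K_p$ minus a perfect matching. No vertex is dominated, and $\omega(G)=p-2$. At $L=2p-2$ we have $\nu_L(K_p)=\nu_L(G)$, so a tuple $M^T\Omega M$ without zero entries violates Definition 2.1. Hence $L(G)=2\omega(G)+3$.

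### 4.4 Linear mixing

**Corollary 4.2.** *In Theorem 3.1, suppose that $\Omega$ and $\Omega'$ give the same distributions under linear maps $A$ and $A'$ of full column rank. Then $A'=AMP$ for some $M\in\mathcal A_G^\times$ and some permutation matrix $P$.*

For the graphs of Theorem 3.3, three covariance matrices therefore separate $p$ dependent Gaussian sources up to order and scale.

## 5 Conclusion

Differences in edge strength make a shared graph identifiable when its variables are never observed separately. The number of populations needed is determined to within one by a rank computation, and to within about a factor of two by the expansion of neighborhoods. It is at most seven for almost all graphs and exactly three for sparse random graphs.

The results concern generic parameters and Gaussian latent variables. They do not identify a nonlinear map $f$ itself. The estimator of Section 3.4 comes with no rate and no efficient algorithm. We also leave open whether the lower bound in Corollary 4.1(1) is exact up to rounding.

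## SUPPLEMENTARY MATERIAL

### S.1 Proof of theorems

We use two standard facts from algebraic geometry; see Bochnak et al. (1998) for the underlying dimension theory.

- **(F1)** A nonempty semialgebraic set defined over a countable field $K\subset\mathbb R$ has dimension equal to the largest transcendence degree over $K$ of its points. Its closure minus itself is semialgebraic over $K$ and has smaller dimension.
- **(F2)** If $y\in\mathbb R^N$ has transcendence degree $r$ over $\mathbb Q$, then the differentials at $y$ of the rational polynomials vanishing at $y$ have a common kernel of dimension $r$. If $y=\Phi(x)$, where $\Phi$ is a polynomial map over $\mathbb Q$ and $x$ has algebraically independent coordinates, then $r=\operatorname{rank}d\Phi_x$.

We also need five lemmas, proved in Section S.2. Let $\Pi$ denote the subspace $c_4=\dots=c_L=0$.

**Lemma S.1.** (Generic tuples) *Let $\Omega$ be generic on $G$.*

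*(a) For $l\ne m$, the matrix $\Omega_l^{-1}\Omega_m$ has distinct eigenvalues. For any positive definite pair with this property, only finitely many congruences fix both matrices, and $X\cdot\Omega_l=X\cdot\Omega_m=0$ implies $X=0$.*

*(b) If $G$ is connected and $L\ge3$, then $F_\Omega$ is irreducible, and $\Omega(c)$ has corank at most one at every nonzero complex point of $\Pi$.*

**Lemma S.2.** (Cofactors) *Let $G$ be connected, $L\ge3$, and $\Omega$ generic on $G$. For $T\in\mathcal S$, define the form $\psi(T)=\operatorname{tr}(T\operatorname{adj}\Omega(c))$.*

*(a) The map $T\mapsto\psi(T)|_\Pi$ is a bijection from $\mathcal S$ onto the forms of degree $p-1$ in $c_1,c_2,c_3$.*

*(b) For $\Delta\in\mathcal S^L$, we have $\sum_lc_l\psi(\Delta_l)=0$ if and only if $\Delta=X\cdot\Omega$ with $\operatorname{tr}X=0$.*

*(c) If $g$ is a form of degree $p-1$ and $c_mg\in\sum_lc_l\psi(\mathcal S)$ for all $m$, then $g\in\psi(\mathcal S)$.*

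**Lemma S.3.** (Parameter count) *Let $\Omega\in\mathcal S_G^L$ be positive definite, and let $\Omega_1^{-1}\Omega_2$ have distinct eigenvalues. Then $\tau(F_\Omega)\le\nu_L(G)$. If equality holds, then $F_\Omega$ is a positive multiple of $F_{\Omega''}$ for some $\Omega''$ generic on $G$.*

**Lemma S.4.** (Determinant preservers) *Let $\phi:\mathcal S_G\to\mathcal S$ be linear, with $\det\phi(T)=\det T$ for all $T$. Suppose that $\phi$ sends some positive definite matrix to a positive definite matrix. Then $\phi(T)=M^TTM$ for an invertible $M$.*

**Lemma S.5.** (Rigidity from expansion) *If $m\ge\omega(G)$ is an integer, then $G$ is $(2m+3)$-rigid.*

#### Proof of Theorem 3.1

Rescale $\Omega'$ so that $F_{\Omega'}=F_\Omega=F$. The eigenvalues of $(\Omega_1')^{-1}\Omega_2'$ are determined by $F$, so they are distinct. In Steps 1–4 we assume that $G$ is connected.

*Step 1: a common tangent space.* The differential at $\Omega$ of the map $\Omega\mapsto F_\Omega$ on $\mathcal S_G^L$ has image

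$$
\mathcal T=\sum_lc_l\,\psi(\mathcal S_G).
$$

By Lemma S.2(b) and (R1), its kernel is $\{X\cdot\Omega:X\in\mathcal A_G,\ \operatorname{tr}X=0\}$. This has dimension $\dim\mathcal A_G-1$ by Lemma S.1(a). So $\dim\mathcal T=\nu_L(G)+1$, and by (F2) this is the transcendence degree of the coefficients of $F$. Together with Lemma S.3, this gives

$$
\nu_L(G)\le\tau(F)\le\nu_L(G')\le\nu_L(G).
$$

Equality holds throughout. Hence a positive multiple of $F$ is the determinant of a tuple generic on $G'$.

Let $Q$ be a rational polynomial in the coefficients of a form, with $Q(F)=0$. By genericity, $Q$ vanishes on the determinants of all tuples in $\mathcal S_G^L$. These include the positive multiples of $F$. By genericity again, $Q$ vanishes on the determinants of all tuples in $\mathcal S_{G'}^L$. Each $dQ_F$ vanishes on $\mathcal T$, so comparing dimensions by (F2) gives

$$
\mathcal T=\bigcap_Q\ker dQ_F. \tag{7}
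$$

*Step 2: two properties of $\mathcal T$.*

(i) *If $g$ is a form of degree $p-1$ and $c_mg\in\mathcal T$ for all $m$, then $g\in\psi(\mathcal S_G)$.*

By Lemma S.2(c), $g=\psi(T)$ with $T\in\mathcal S$. For each $w\in\mathbb R^L$ there is a $\Delta\in\mathcal S_G^L$ with $\sum_lc_l\psi(w_lT-\Delta_l)=0$. Lemma S.2(b) gives an $X$ with $w_lT-\Delta_l=X\cdot\Omega_l$ for all $l$. Then (R2) gives $T\in\mathcal S_G$.

(ii) *If $R$ is a form of degree $p-2$ and $c_1R,c_2R\in\psi(\mathcal S_G)$, then $R=0$.*

Write $c_1R=\psi(T_1)$ and $c_2R=\psi(T_2)$ with $T_1,T_2\in\mathcal S_G$. Then $c_1\psi(T_2)-c_2\psi(T_1)=0$. By Lemma S.2(b) and (R1),

$$
(T_2,-T_1,0,\dots,0)=X\cdot\Omega,\qquad X\in\mathcal A_G.
$$

If $L\ge4$, populations 3 and 4 give $X=0$ by Lemma S.1(a). If $L=3$, then $X$ is diagonal, and the diagonal of $X\cdot\Omega_3=0$ gives $X=0$. In both cases $R=0$.

*Step 3: a linear map between the models.* Fix $T\in\mathcal S_{G'}$ and a linear form $\ell(c)$. The curve of forms

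$$
\gamma_1(t)=\det\{\Omega'(c)+t\ell(c)T\}
$$

consists of determinants of tuples in $\mathcal S_{G'}^L$, so every $Q$ vanishes on it. By (7), its derivative $\ell\operatorname{tr}(T\operatorname{adj}\Omega'(c))$ at zero lies in $\mathcal T$. As $\ell$ is arbitrary, (i) gives a matrix $\phi(T)\in\mathcal S_G$ with

$$
\operatorname{tr}(T\operatorname{adj}\Omega'(c))=\psi(\phi(T)). \tag{8}
$$

Since $\psi$ is injective, $\phi$ is well defined and linear. For $T=\Omega_l'$, the left side of (8) is $\partial F/\partial c_l=\psi(\Omega_l)$. Hence $\phi(\Omega'_l)=\Omega_l$.

*Step 4: $\phi$ preserves determinants.* Expand

$$
\det\{\Omega(c)+t\phi(T)\}-\det\{\Omega'(c)+tT\}=\sum_{r=0}^pt^rR_r(c),
$$

where $R_r$ is a form of degree $p-r$. We have $R_0=0$, and $R_1=0$ by (8). Suppose that $r\ge2$ is the first index with $R_r\ne0$. Put $\gamma_2(t)=\det\{\Omega(c)+t\ell(c)\phi(T)\}$. Every $Q$ vanishes on both curves, so

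$$
0=Q(\gamma_2(t))-Q(\gamma_1(t))=t^r\,dQ_F(\ell^rR_r)+O(t^{r+1}).
$$

Thus $\ell^rR_r\in\mathcal T$ for all $\ell$. The powers $\ell^r$ span the forms of degree $r$. So $R=c_1^{r-2}R_r$ satisfies $c_lc_mR\in\mathcal T$ for all $l,m$. Properties (i) and (ii) give $R=0$, a contradiction.

Therefore all $R_r$ vanish, and $R_p=0$ says that $\det\phi(T)=\det T$. Lemma S.4 now gives an invertible $M$ with

$$
\Omega=M^T\Omega'M,\qquad M^T\mathcal S_{G'}M\subseteq\mathcal S_G. \tag{9}
$$

*Step 5: disconnected graphs.* Let $G_a$ and $G'_b$ be the components of $G$ and $G'$. Write $F=\prod_aF_a=\prod_bF'_b$ for the corresponding block determinants. The count $\nu_L$ is additive over components.

The $F_a$ depend on disjoint sets of algebraically independent entries. Their coefficient ratios are algebraic over those of $F$, because $F$ has finitely many factors up to scale. Hence, by Step 1 and Lemma S.3,

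$$
\nu_L(G)=\sum_a\tau(F_a)=\tau(F)\le\sum_b\tau(F'_b)\le\sum_b\nu_L(G'_b)\le\nu_L(G).
$$

Equality holds throughout, which proves assertion 1. By Lemmas S.3 and S.1(b), all the $F_a$ and $F'_b$ are irreducible. Unique factorization pairs them up to positive constants. Paired components have the same size and the same $\nu_L$. Applying Steps 1–4 to each pair proves (9) in general.

*Step 6: the form of $M$.* Since $\det M\ne0$, we can relabel $G'$ so that all $M_{aa}\ne0$. Let $b=a$, or let $b$ be adjacent to $a$ in $G'$. Let $k\notin N[j]$ in $G$. Applying (9) to $E_{aa}$ and $E_{ab}+E_{ba}$ gives

$$
M_{aj}M_{ak}=0,\qquad M_{aj}M_{bk}+M_{bj}M_{ak}=0.
$$

It follows that

$$
M_{aj}M_{bk}=0. \tag{10}
$$

If an edge $ab$ of $G'$ were missing from $G$, the choice $(j,k)=(a,b)$ would contradict (10). This proves assertion 2.

Now $\Omega'\in\mathcal S_G^L$, so we may repeat the whole argument with $G'=G$. After the new relabeling, $G'$ is a subgraph of $G$ isomorphic to $G$, and so equals $G$. If $b\in N[a]\setminus N[j]$, then (10) with $k=b$ gives $M_{aj}=0$. Thus $M\in\mathcal A_G^\times$, and (2) holds with $M^{-1}$. The last claim of the theorem follows from Lemma 2.2. ∎

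#### Proof of Theorem 3.2

A clique is $L$-rigid for every $L$, so Theorem 3.1 covers disjoint unions of cliques. Let $G$ be any other graph.

*Necessity of (R1).* Let $\Omega$ be generic, and put $\mathcal K=\{X:X\cdot\Omega\in\mathcal S_G^L\}\supseteq\mathcal A_G$. Consider the map $(B,\Omega')\mapsto B^T\Omega'B$ on $GL_p\times\mathcal S_G^L$. Its rank does not depend on $B$ and is maximal at $\Omega'=\Omega$, so it is constant near $(I,\Omega)$. The kernel of its differential there is isomorphic to $\mathcal K$.

By the constant rank theorem, the matrices $B$ near $I$ for which $\Omega'=B^{-T}\Omega B^{-1}$ lies in $\mathcal S_G^L$ form a manifold of dimension $\dim\mathcal K$. Each such $\Omega'$ is observationally equivalent to $\Omega$ through a linear map.

Only finitely many congruences fix $\Omega$. So the matrices $B$ for which $\Omega'$ satisfies (2) after a relabeling lie in finitely many two-sided translates of $\mathcal A_G^\times$. Identification therefore requires $\dim\mathcal K\le\dim\mathcal A_G$, which is (R1). This proves $\rho(G)\le L(G)$ and the last sentence of the theorem.

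*Lower bounds on $\rho(G)$.* Under (R1), the $L\{\binom p2-|E|\}$ equations defining $\mathcal K$ have rank $p^2-\dim\mathcal A_G$. This gives the second lower bound in (6).

For the first, take $j$ and $S$ as in the definition of $\omega(G)$. Consider matrices $X$ supported on the positions $(i,j)$ with $i\in S$. None of them except zero lies in $\mathcal A_G$. Such an $X$ belongs to $\mathcal K$ as soon as $(X\cdot\Omega_l)_{jk}=0$ for all $l$ and all $k\in N[S]\setminus N[j]$. So (R1) requires $|S|\le L\,|N[S]\setminus N[j]|$.

*Upper bounds.* Since $G$ is not a disjoint union of cliques, $\dim\mathcal A_G<p+2|E|$. The second lower bound in (6) then gives $\rho(G)\ge3$. Condition (R1) passes to components. Hence (5) and Theorem 3.1 show that every $L\ge\rho(G)+1\ge4$ identifies $G$.

Finally, each component has crowding number at most $\omega(G)$. By Lemma S.5 and (5), it is $L$-rigid for all $L\ge2\lceil\omega(G)\rceil+3\ge5$. Theorem 3.1 completes the proof. ∎

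#### Proof of Theorem 3.3

For each neighbor $j$ of $i$, some other neighbor of $i$ is not adjacent to $j$. So no vertex is dominated, and (6) gives $L(G)\ge3$. The condition on neighborhoods passes to components. By (5) and Theorem 3.1, it suffices to show that this condition implies $3$-rigidity.

Choose $a_1,\dots,a_p,b\in\mathbb R^3$ so that any three are linearly independent. Let the vector $(\Omega_{l,ij})_{l=1}^3$ equal $a_i$ when $i=j$, equal $\epsilon b$ when $ij\in E$, and vanish otherwise. In (4), put $x_{ij}=(X^{(m)}_{ij})_{m=1}^3$ for $i\ne j$.

For nonadjacent $j,k$, substitute $x_{jk}=\epsilon\tilde x_{jk}$ and $T_{jk}=\epsilon\tilde T_{jk}$, and divide the equations by $\epsilon$. The resulting system is polynomial in $\epsilon$. At $\epsilon=0$ it reads

$$
\tilde x_{kj}a_k^T+\tilde x_{jk}a_j^T+\sum_{i\in N[j]\cap N[k]}(x_{ij}+x_{ik})b^T=\tilde T_{jk}I_3,\qquad k\notin N[j]. \tag{11}
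$$

It is enough to show that (11) has only the zero solution, since full rank then persists for small $\epsilon\ne0$.

Fix $i$ and a set $J$ of four neighbors as in the hypothesis. For distinct $j,k\in J$, the sum in (11) has one term. Multiply on the right by the cross product $a_j\times a_k$, which is not orthogonal to $b$. This shows that $x_{ij}+x_{ik}$ is a multiple of $a_j\times a_k$. With $s_j=\langle x_{ij},a_j\rangle$, we obtain $\langle x_{ik},a_j\rangle=-s_j$ for $k\ne j$ in $J$.

There is a relation $\sum_{j\in J}\lambda_ja_j=0$ with all $\lambda_j\ne0$. Its inner product with $x_{ik}$ gives

$$
2\lambda_ks_k=\sigma\quad(k\in J),\qquad\text{where }\sigma=\sum_{j\in J}\lambda_js_j.
$$

Summing over $k$ gives $2\sigma=4\sigma$. So $\sigma=0$, all $s_k=0$, and $x_{ik}=0$ for $k\in J$.

Thus $x_{ij}=0$ on every edge. The left side of (11) now has rank at most two, so $\tilde T_{jk}=0$. Independence of $a_j$ and $a_k$ gives $\tilde x_{jk}=\tilde x_{kj}=0$. ∎

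#### Proof of Theorem 3.4

The function $(\eta,c)\mapsto\prod_l\eta_l^{c_l}$ is bounded and uniformly continuous on $[0,1]^L\times\mathcal C$. So $\hat H$ is equicontinuous on $\mathcal C$ and converges pointwise in probability to $H_\Omega$. It therefore converges uniformly in probability.

Let $G'$ have at most $|E|$ edges and not be isomorphic to $G$. We claim that $\sup_{\mathcal C}|H_{\Omega'}-H_\Omega|$ is bounded away from zero over positive definite $\Omega'\in\mathcal S_{G'}^L$. The theorem then follows, with $\epsilon_0$ equal to half the least such bound.

Suppose that the distance tends to zero along a sequence. Replace each tuple by a congruent one whose average is $I$. This preserves $H$ and rescales the determinant. A subsequence converges, and (3) at $c=(1/L,\dots,1/L)$ shows that its limit is positive definite. By the proof of Lemma 2.2, the determinant of the limit is proportional to $F_\Omega$.

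Normalize determinants so that $c_1^p$ has coefficient one. Let $D$ be the set of normalized determinants of positive definite tuples on $G'$ for which $(\Omega_1')^{-1}\Omega_2'$ has distinct eigenvalues. We have shown that the normalized $F_\Omega$ lies in the closure of $D$.

The set $D$ is semialgebraic over $\mathbb Q$, and by Lemma S.3 its dimension is at most $\nu_L(G')\le\nu_L(G)=\tau(F_\Omega)$. By (F1), the normalized $F_\Omega$ lies in $D$ itself. Theorem 3.1 then shows that $G'$ supports a relabeled diagonal rescaling of $\Omega$. So $G'$ is isomorphic to $G$, a contradiction. ∎

#### Proof of Corollary 4.2

The maps $A$ and $A'$ have the same range. So $A'=AB$ for an invertible $B$, and $\Omega'=B^T\Omega B$. By Theorem 3.1, $B=OMP$, where $M\in\mathcal A_G^\times$, $P$ is a permutation matrix, and $O^T\Omega O=\Omega$.

The matrix $O$ commutes with $\Omega_1^{-1}\Omega_2$, which has distinct eigenvalues. So $O$ is a polynomial in that matrix and is block diagonal over the components of $G$. On each block, $O\,\Omega(c)^{-1}O^T=\Omega(c)^{-1}$. These inverses span all symmetric matrices on the block by Lemma S.2(a). Hence $O=\pm I$ on each block, and $OM\in\mathcal A_G^\times$. ∎

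### S.2 Proof of relevant lemmas

#### Proof of Lemma S.1

(a) The discriminant of $\det(\Omega_m-t\Omega_l)$ is nonzero for suitable diagonal matrices, and hence at generic tuples. After a congruence, a pair as in the statement is $(I,D)$ with $D$ diagonal and its diagonal entries distinct. A congruence fixing this pair is orthogonal and commutes with $D$, so it is a diagonal sign matrix. Similarly, $X$ is skew-symmetric and commutes with $D$, so $X=0$.

(b) We work over $\mathbb C$. We first show that the matrices of corank at least two have codimension at least three in $\mathcal S_G$. A symmetric matrix $A$ has an invertible principal submatrix $A_{KK}$ of size $\operatorname{rank}A$, and its Schur complement on $J=V\setminus K$ vanishes. The diagonal equations express the entries $A_{jj}$, $j\in J$, in terms of the other entries. This settles the case $|J|\ge3$.

If $J=\{j,k\}$, the other entries also satisfy

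$$
A_{jk}-A_{jK}A_{KK}^{-1}A_{Kk}=0.
$$

This equation is nontrivial. It fails at $I+\epsilon W$ for small $\epsilon\ne0$, where $W$ is the adjacency matrix of a path from $j$ to $k$. So the codimension is again at least three.

Now fix a projective point $c$ of $\Pi$. We claim that the triples $(\Omega_1,\Omega_2,\Omega_3)$ for which the gradient of $F_\Omega|_\Pi$ vanishes at $c$ have codimension at least three. By a linear change of variables, take $c=(1,0,0)$. Then $\det\Omega_1=0$ by Euler's identity. Either $\Omega_1$ has corank at least two, or its kernel is spanned by a vector $v$ and $v^T\Omega_2v=v^T\Omega_3v=0$. The last two conditions are nontrivial, because $\mathcal S_G$ contains the diagonal matrices. This proves the claim.

The point $c$ varies in two dimensions. So the triples giving a singular curve lie in a proper algebraic subset defined over $\mathbb Q$, and a generic triple gives a smooth curve. Corank two would make the adjugate, and hence the gradient, vanish. A factorization of $F_\Omega$ would also give a singular point, since any two projective plane curves meet. ∎

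#### Proof of Lemma S.2

(a) This is classical for smooth determinantal curves (Dixon, 1902); we give a direct proof. Both spaces have dimension $p(p+1)/2$, so it suffices to prove injectivity. After a congruence, $\Omega_1=I$. For $z\in\mathbb C^2\setminus\{0\}$, put $A(z)=z_1\Omega_2+z_2\Omega_3$. If $\psi(T)|_\Pi=0$, then expanding $(c_1I+A(z))^{-1}$ for large $c_1$ gives $\operatorname{tr}(TA(z)^r)=0$ for all $r\ge0$.

By Lemma S.1(b), every eigenspace of $A(z)$ has dimension one. So the matrices commuting with $A(z)$ are the polynomials in $A(z)$. They form a $p$-dimensional space of symmetric matrices. The map $K\mapsto A(z)K-KA(z)$, from skew-symmetric to symmetric matrices, is therefore injective. Its image is orthogonal to that space under the trace form, and by dimension it is the whole orthogonal complement.

Hence $T=A(z)K(z)-K(z)A(z)$ for a unique skew-symmetric $K(z)$. By Cramer's rule $K$ is holomorphic, and by uniqueness it is homogeneous of degree $-1$. The entire function $u\mapsto K(1,u)$ equals $u^{-1}K(1/u,1)$ for $u\neq0$, so it tends to zero at infinity. Liouville's theorem gives $K(1,u)=0$, and so $T=0$.

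(b) Put $\Psi(\Delta)=\sum_lc_l\psi(\Delta_l)$. Then $\Psi(X\cdot\Omega)=2\operatorname{tr}(X)F_\Omega$, which proves one direction.

By (a), the map $(\Delta_1,\Delta_2,\Delta_3)\mapsto\Psi(\Delta)|_\Pi$ is onto the ternary forms of degree $p$. Its kernel has dimension

$$
3\binom{p+1}2-\binom{p+2}2=p^2-1.
$$

By Lemma S.1(a), that kernel consists exactly of the triples $(X\cdot\Omega_l)_{l\le3}$ with $\operatorname{tr}X=0$.

Now suppose only that $\Psi(\Delta)$ and its derivatives in $c_4,\dots,c_L$ vanish on $\Pi$. After subtracting some $X\cdot\Omega$ with $\operatorname{tr}X=0$, we have $\Delta_1=\Delta_2=\Delta_3=0$. For $l\ge4$, the derivative in $c_l$ on $\Pi$ is then $\psi(\Delta_l)|_\Pi$, so $\Delta_l=0$ by (a). This proves the other direction under a weaker hypothesis.

(c) By (a), we may subtract an element of $\psi(\mathcal S)$ and assume that $g|_\Pi=0$. If $L=3$, then $g=0$. Otherwise $c_4g=\Psi(\Delta)$ for some $\Delta$, and this form satisfies the weaker hypothesis just used. So $c_4g=0$. ∎

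#### Proof of Lemma S.3

Let $K$ be the field generated by the coefficient ratios of $F_\Omega$. The positive definite tuples in $\mathcal S_G^L$ with determinant proportional to $F_\Omega$ form a semialgebraic set over $K$. This set contains the orbit of $\Omega$ under $\mathcal A_G^\times$, which has dimension $\dim\mathcal A_G$ by Lemma S.1(a).

By (F1), the set contains a tuple $\Omega''$ of transcendence degree at least $\dim\mathcal A_G$ over $K$. Since $K\subseteq\mathbb Q(\Omega'')$,

$$
L(p+|E|)\ge\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\Omega'')\ge\tau(F_\Omega)+\dim\mathcal A_G.
$$

This proves the inequality. In the case of equality, $\Omega''$ is generic. ∎

#### Proof of Lemma S.4

This is a version for graphs of a theorem of Frobenius (1897). The last step is the cycle argument of Engel and Schneider (1980).

Let $A$ and $\phi(A)$ be positive definite. From $\det\{\phi(A)+t\phi(T)\}=\det(A+tT)$, the matrices $\phi(A)^{-1}\phi(T)$ and $A^{-1}T$ have the same eigenvalues. So $\phi(T)$ and $T$ have the same inertia. In particular $\phi(E_{aa})=u_au_a^T$ for a real vector $u_a$.

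Let $U$ have rows $u_a^T$. Then $U^TU=\phi(I)$ has determinant one. The map $\phi_0(T)=U^{-T}\phi(T)U^{-1}$ preserves determinants and fixes diagonal matrices. Comparing coefficients in $\det\{D+\phi_0(T)\}=\det(D+T)$ for diagonal $D$ shows that $\phi_0$ preserves all principal minors.

For an edge $ab$, the minors of sizes one and two give $\phi_0(E_{ab}+E_{ba})=\sigma_{ab}(E_{ab}+E_{ba})$ with $\sigma_{ab}=\pm1$. Apply $\phi_0$ to the adjacency matrix of a cycle of length $r$ in $G$. In the principal minor on that cycle, the only term that depends on the signs is $2(-1)^{r-1}\prod\sigma_{ab}$. So the product of the signs around every cycle is one. Hence $\sigma_{ab}=s_as_b$ for some signs $s_a$, and we take $M=\operatorname{diag}(s)\,U$. ∎

#### Proof of Lemma S.5

Put $L=2m+3$ and fix distinct real numbers $z_1,\dots,z_L$. Identify $w\in\mathbb R^L$ with the polynomial of degree at most $2m+2$ that satisfies $w(z_l)=w_l$. Let $\xi_i(z)=(z-i)^{m+1}$ for $i\in V$. These polynomials are pairwise coprime. Any $m+2$ or fewer of them are linearly independent, by the Vandermonde determinant. We verify (R1) and (R2) at

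$$
\Omega_l=\Theta\odot\Gamma_l,\qquad\Gamma_{l,ij}=\xi_i(z_l)\xi_j(z_l),
$$

for a suitable $\Theta\in\mathcal S_G$.

*Choice of $\Theta$.* For a vertex $j$, let $U_j=\{i:N[i]\not\subseteq N[j]\}$. Thus $X\in\mathcal A_G$ exactly when $X_{ij}=0$ for all $j$ and all $i\in U_j$. For $k\notin N[j]$, define the polynomial

$$
B_{jk}=\sum_{i\in N[k]}X_{ij}\Theta_{ik}\,\xi_i.
$$

Only indices $i\in U_j$ occur in this sum. We choose $\Theta$ so that, for every $j$,

$$
B_{jk}\in\mathbb R\,\xi_j\text{ for all }k\notin N[j]\quad\Longrightarrow\quad X_{ij}=0\text{ for all }i\in U_j. \tag{12}
$$

For each $j$, this is a full rank condition on a matrix linear in $\Theta$. It is therefore enough to find a suitable $\Theta$ for each $j$ separately.

The set $U_j$ consists of the vertices outside $N[j]$ and the neighbors of $j$ that $j$ does not dominate. Since $m\ge\omega(G)$, Hall's theorem assigns to each such neighbor $i$ a vertex $\sigma(i)\in N[i]\setminus N[j]$, with no vertex used more than $m$ times. Take $\Theta=I+\sum_i(E_{i\sigma(i)}+E_{\sigma(i)i})$. Then

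$$
B_{jk}=X_{kj}\xi_k+\sum_{i:\sigma(i)=k}X_{ij}\xi_i.
$$

Together with $\xi_j$, at most $m+2$ distinct polynomials are involved, so they are independent. Every $i\in U_j$ occurs for some $k$. This proves (12).

*Verification.* Suppose that $X\cdot\Omega_l-w_lT\in\mathcal S_G$ for all $l$. For $k\notin N[j]$, this gives

$$
\xi_kB_{jk}+\xi_jB_{kj}=T_{jk}\,w \tag{13}
$$

at the points $z_1,\dots,z_L$. Both sides have degree less than $L$, so (13) is an identity of polynomials.

If $\xi_j$ divides $w$, then (13) and coprimality show that $\xi_j$ divides $B_{jk}$ for every $k\notin N[j]$. Since $\deg B_{jk}\le\deg\xi_j$, we get $B_{jk}\in\mathbb R\,\xi_j$. By (12), $X_{ij}=0$ for all $i\in U_j$.

For $w=0$ this applies to every $j$, which proves (R1). For (R2), fix $k\notin N[j]$ and take $w=\xi_j\xi_k$. The conclusion applies to both $j$ and $k$, so $B_{jk}=B_{kj}=0$. Then (13) gives $T_{jk}=0$. Hence $T\in\mathcal S_G$. ∎
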